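# Learning Structured Matrices by Turning Matrix-Vector Products into Gaussian Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a matrix $A$ that can be accessed only through products $Ax$ and $A^\top x$, how many products does an efficient algorithm need to learn it? If $A$ is close to a matrix with a $k$-bit description, about $\sqrt k$ products are known to suffice, but the known general algorithm searches through all $2^k$ candidates. Structure is often supplied instead by a Gaussian denoiser, such as a diffusion model. A denoiser is fast, but it can be trusted only on inputs distributed as $A+\sigma W$, with $W$ a standard Gaussian matrix.

We show that such inputs can be generated from few products. In any dimension, $O(\|A\|_F/\sigma+\log^2(1/\delta))$ non-adaptive products and polynomial time give a sample within total variation $\delta$ of $A+\sigma W$, and the first term is optimal. As a result, every denoiser with squared error $k\sigma^2$ yields an efficient learner that uses $\widetilde O(\sqrt k)$ products. This covers arbitrary priors with $L^2$-accurate scores. For black-box denoisers, $\Omega(\sqrt k)$ products are necessary, even on families whose members are determined by a single product.

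## 1 Introduction

Many matrices in machine learning are never written down. The Hessian of a network and the solution operator of a linear PDE are typically accessed through *matrix-vector products*
$$x\mapsto Ax,\qquad x\mapsto A^\top x,\qquad A\in\mathbb R^{n\times d}.$$
Each product is expensive, so we would like to use prior knowledge about $A$ to learn it from few of them.

Amsel et al. [AAC+25] found a general law for this problem. For any finite family $\mathcal F$, a near-best approximation to $A$ in $\mathcal F$ can be found from $\widetilde O(\sqrt{\log|\mathcal F|})$ products, and this is tight in the worst case. The standard sketching approach uses $\log|\mathcal F|$ products, so the saving is quadratic. However, their algorithm maintains and filters a list of candidates that starts as all of $\mathcal F$. Its running time is exponential in the description length $\log|\mathcal F|$.

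An efficient algorithm needs some computational handle on the structure. A common handle is a *denoiser*: a map $D_\sigma$ that estimates $A$ from $A+\sigma W$, where $W$ has independent $\mathcal N(0,1)$ entries. Projections, thresholding rules and diffusion models are all denoisers. If the squared error is $k\sigma^2$, then $k$ plays the role of $\log|\mathcal F|$.

The difficulty is that products look nothing like $A+\sigma W$. They reveal a few directions of $A$ exactly and say nothing about the others. A learned denoiser has no guarantee away from its training distribution, and it need not be Lipschitz. So exhaustive search uses few products but is slow, while denoisers are fast but expect data that we do not have.

> *Can every efficient denoiser with error $k\sigma^2$ be turned into an efficient learner that uses about $\sqrt k$ products?*

### 1.1 Our Results

We show that it can, by producing the input that the denoiser expects. Algorithm 1 multiplies $A$ by $m$ Gaussian vectors, recombines the answers using a fixed weight matrix, and adds noise.

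**Theorem 1.1 (Gaussian observation from forward products).** *Let $m$ be a perfect square and let $A\in\mathbb R^{n\times d}$. If*
$$\sigma\ \ge\ 10^3\max\Big\{\frac{\|A\|_F}{m},\ \frac{\|A\|}{\sqrt m}\Big\},$$
*then the output $Z$ of Algorithm 1 satisfies $\mathrm{TV}(Z,\ A+\sigma W)\le 4\sqrt m\,2^{-\sqrt m}$.*

The bound does not involve $n$ or $d$. The Frobenius term decays as $1/m$, which is faster than the Monte Carlo rate $1/\sqrt m$.

> **Algorithm 1.** $\mathrm{Gaussianize}(A,\sigma,m)$, where $m=K^2$
>
> 1. Factor $\sum_{j=0}^K(-z)^j/j!=\prod_{i=1}^K(1-\theta_iz)$.
> 2. Let $a\in\mathbb R^{K\times K}$ be block diagonal, with a block $(\theta)$ for each real $\theta_i$ and a block $\begin{pmatrix}x&-y\\ y&x\end{pmatrix}$ for each conjugate pair $x\pm\mathrm iy$.
> 3. Let $\Theta=\frac1K\operatorname{diag}(a,\dots,a)\in\mathbb R^{m\times m}$.
> 4. Draw standard Gaussian $G\in\mathbb R^{d\times m}$ and $W\in\mathbb R^{n\times d}$. Query $Y=AG$.
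> 5. Return $Z=Y\Theta G^\top+(\sigma^2I-Y\Theta\Theta^\top Y^\top)_+^{1/2}\,W$.

**Using the adjoint.** Products with $A^\top$ let us remove the large singular values first, which eliminates the operator norm term.

**Theorem 1.2 (Gaussian observation from two-sided products).** *Let $F,\sigma>0$ and $0<\delta\le1/2$. Algorithm 2 makes $O(F/\sigma+\log^2(1/\delta))$ non-adaptive products and runs in polynomial time. For every $A$ with $\|A\|_F\le F$, its output satisfies $\mathrm{TV}(Z,\ A+\sigma W)\le\delta$.*

**Learning with a denoiser.** Suppose we have an estimate of $A$ with error $r$. Applying Theorem 1.2 to the residual, about $\sqrt k$ products give an observation at noise level $r/(2\sqrt k)$. Denoising that observation halves the error.

**Theorem 1.3 (Learning with any denoiser).** *Let $\|A\|_F\le F$, $0<\Delta\le F/2$, $k\ge1$ and $0<\beta\le1/2$. Set $L=\lceil\log_2(F/\Delta)\rceil$. Let $D_\sigma$ be measurable maps such that*
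$$\Pr\big[\|D_\sigma(A+\sigma W)-A\|_F>\sqrt k\,\sigma\big]\le\beta\qquad\text{for all }\sigma\ge\Delta/\sqrt k.$$
*Then Algorithm 3 returns $\widehat A$ with $\|\widehat A-A\|_F\le\Delta$ with probability at least $1-2L\beta$. It uses*
$$O\big(L(\sqrt k+\log^2(1/\beta))\big)$$
*non-adaptive products, $L$ denoiser calls, and polynomial additional time.*

For example, suppose $A$ has $s$ nonzero coefficients, in unknown positions, in some given orthonormal basis of $\mathbb R^{n\times d}$. Hard thresholding satisfies the hypothesis with $k=8s\log(2nd/\beta)$, so no search over supports is needed. The hypothesis concerns only $\sigma\ge\Delta/\sqrt k$, which leaves room for model error of order $\Delta$.

**Diffusion priors.** Now let $A$ be drawn from a prior $p$, and let $p_\sigma$ be the density of $A+\sigma W$. A diffusion model provides estimates $\widehat s_\sigma$ of $\nabla\log p_\sigma$.

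**Assumption 1 ($L^2$ score accuracy).** For each $\sigma>0$, $\ \mathbb E_{p_\sigma}\|\widehat s_\sigma-\nabla\log p_\sigma\|_F^2\le\varepsilon_{\rm score}^2/\sigma^2$.

We measure the complexity of $p$ by its rate-distortion function
$$R(\Delta)=\inf\{I(A;B):\mathbb E\|A-B\|_F^2\le\Delta^2\}.$$
It is at most $\log|\mathcal F|$ for any family $\mathcal F$ that approximates $A$ to mean squared error $\Delta^2$.

**Corollary 1.4 (Learning with a diffusion prior).** *Let $p$ be any distribution on $\{\|A\|_F\le F\}$. Let $\Delta$ and $L$ be as above, let $H\ge R(\Delta)+1$, and let $0<\delta\le1/2$. Suppose Assumption 1 holds with $\varepsilon_{\rm score}^2\le H/L$. Then, using $O\big(L(\sqrt{H/\delta}+\log^2(L/\delta))\big)$ non-adaptive products and $L$ score evaluations, Algorithm 3 returns $\widehat A$ such that*
$$\Pr\big[\|\widehat A-A\|_F>t\Delta\big]\le\delta+4/t^2\qquad\text{for all }t>0.$$

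The corollary assumes no smoothness, convexity or log-concavity.

**Lower bounds.** At constant accuracy, and until the cost reaches that of reading the whole matrix, Theorems 1.1 and 1.2 are optimal up to constants. This holds even against adaptive algorithms.

**Theorem 1.5 (Cost of a Gaussian observation).** *Let $F/\sqrt n\le\Lambda\le F$. Suppose an adaptive algorithm makes $m$ products and achieves $\mathrm{TV}(Z,A+\sigma W)\le1/4$ for all $A\in\mathbb R^{n\times n}$ with $\|A\|_F\le F$ and $\|A\|\le\Lambda$. Then $m\ge\frac1{72}\min\{n,F/\sigma\}-2$. If it makes only forward products, then also $m\ge\Omega(\min\{n,\Lambda^2/\sigma^2\})-O(1)$.*

One might hope to beat $\sqrt k$ on families that are statistically easy. With a black-box denoiser this is impossible in general.

**Theorem 1.6 (Cost of a black-box denoiser).** *Let $100\le k\le(n/100)^2$. Let $\mathcal F$ consist of $\lceil e^k\rceil$ independent standard Gaussian $n\times n$ matrices, and let $A$ be uniform in $\mathcal F$. There is a denoiser $D$, depending on $\mathcal F$, with the following properties. Probabilities include the draw of $\mathcal F$.*

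1. *Given $\mathcal F$, the single product $Ae_1$ determines $A$ almost surely.*
2. *For each $\sigma>0$, $\ \Pr[\|D(A+\sigma W)-A\|_F>300\sqrt k\,\sigma]\le5e^{-\sqrt k}$.*
3. *Any algorithm that is not given $\mathcal F$, makes at most $e^{k/4}$ calls to $D$, and makes at most $\sqrt k/3$ adaptive products has $\|\widehat A-A\|_F\ge n/2$ with probability at least $0.99$.*

Table 1 collects the upper bounds. The learning guarantees have additive error $\Delta$ and pay a factor $L$ for it. Special families, such as low-rank matrices, can be learned from fewer than $\sqrt k$ products by dedicated methods. We have not optimized constants.

| Result | Setting | Method | Products (leading terms) |
|---|---|---|---|
| Theorem 1.1 | Simulation, forward products | Algorithm 1 | $\lVert A\rVert_F/\sigma+\lVert A\rVert^2/\sigma^2$ |
| Theorem 1.2 | Simulation, two-sided products | Algorithm 2 | $\lVert A\rVert_F/\sigma$ |
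| Theorem 1.3 | Denoiser with error $k\sigma^2$ | Algorithm 3 | $\sqrt k\,\log(F/\Delta)$ |
| Corollary 1.4 | Any prior, $L^2$-accurate scores | Algorithm 3 | $\sqrt{R(\Delta)+1}\,\log(F/\Delta)$ |

*Table 1: The upper bounds and the algorithms that achieve them.*

## 2 Notation and Background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letter $W$ always denotes one that is independent of everything else. For symmetric $M$, the matrix $M_+$ has the negative eigenvalues of $M$ replaced by zero. The total variation between random variables means that between their laws. We work in exact real arithmetic and treat root finding and the SVD as polynomial-time primitives.

**Structured matrix learning.** Efficient algorithms are known for particular families, including low-rank matrices [HMT11] and fixed sparsity patterns [MR26]. For general finite families, [AAC+25] obtain a $(3+\varepsilon)$-approximation from $\widetilde O(\sqrt{\log|\mathcal F|}/\varepsilon^2)$ adaptive products, and an update to that paper reports a factor $1+\varepsilon$. They also show that the quadratic saving needs the adjoint. Our forward-only lower bound uses their single-row example, and [HHT26] gives further limitations of forward products. The square-root law is due to [AAC+25]. Our contribution is the reduction to denoising, which replaces their search over $\mathcal F$.

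**Denoisers as priors.** Alternating a back-projection with a denoiser is a standard method in compressed sensing [MMB16]. Its rigorous analysis in [BMN20] assumes Lipschitz denoisers and dense Gaussian measurements. For arbitrary priors, posterior sampling needs a number of Gaussian measurements proportional to a log covering number [JKDP21]. Efficient diffusion-based guarantees are known for sparse priors [LXC26] and for globally or locally log-concave priors [XGP25].

Algorithm 3 uses two devices that appear in [XGP25]. It adds noise to an estimate so that the result can be treated as a spherical Gaussian measurement, and it anneals so that scores are evaluated only near their training distribution. If independent noise is simply added, $\sigma$ must exceed the error of the estimate. Theorem 1.2 lets $\sigma$ be smaller than that error by a factor proportional to the number of products.

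**Reductions to Gaussian models.** Total variation reductions to Gaussian matrix models are a basic tool in average-case complexity [BBH18, BH25]. Ours holds for every fixed matrix of bounded norm. Several of its ingredients have precedents:

- Subtracting an estimator's covariance from the injected noise is used in stochastic gradient sampling [DNR23].
- Removing large singular values before a Monte Carlo step is the idea behind Hutch++ [MMMW21].
- Attaching one Gaussian vector to each root of a polynomial, so that a product of determinants approximates a given function, is the idea behind the multiboson method [Lüs94].
- The zeros of the truncated exponential series were located by Szegő [Sze24].

To our knowledge, the weighting in Algorithm 1 and its analysis are new.

**Comparison with hardness of posterior sampling.** Posterior sampling from linear measurements is intractable under cryptographic assumptions, even with accurate scores [GJP+24]. Corollary 1.4 is consistent with this because it never conditions on the raw products. It converts them into a less informative observation, on which the given scores already perform inference.

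## 3 Techniques

This section is an informal overview. Set $\sigma=1$. We focus on matrices with small operator norm, for which the goal is to use $m\approx\|A\|_F$ products.

### 3.1 Back-Projection Is Not Gaussian Enough

The natural estimate of $A$ from $Y=AG$ is $YG^\top/m$. If $Y$ were independent of $G$, its columns would be Gaussian with covariance $YY^\top/m^2$, and extra noise could complete this covariance to the identity. The result is Algorithm 1 with the uniform weights $\Theta=I/m$. The completion is possible once $m\ge\|Y\|\approx\|A\|_F$, which is the scale we want.

> *If there is enough room for the noise, why is the output not close to $A+W$?*

The dependence between $Y$ and $G$ creates the mean $A$, but it also creates correlations between entries. A quadratic statistic detects them unless $m\gtrsim\|A\|_F^2$ (Appendix E). Uniform weights therefore lose the entire quadratic saving.

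### 3.2 Cancelling the Correlations

Keep $\Theta$ general, and ignore the positive part in step 5 for now. Gaussian integration gives the formal identity
$$\mathbb E\,e^{\langle T,Z\rangle-\|T\|_F^2/2}=\exp\Big(\sum_{\ell\ge1}\frac{\operatorname{tr}(\Theta^\ell)}{\ell}\operatorname{tr}\big((T^\top A)^\ell\big)\Big).\tag{1}$$
For $Z=A+W$, the left side equals $e^{\operatorname{tr}(T^\top A)}$. So we want $\operatorname{tr}\Theta=1$ and $\operatorname{tr}\Theta^\ell=0$ for many $\ell\ge2$. We also need $\|\Theta\|=O(1/m)$ to leave room for the noise.

No symmetric matrix does this, since a symmetric matrix with $\operatorname{tr}\Theta^2=0$ vanishes. Complex eigenvalues can, and the reciprocal zeros of the truncated exponential have all three properties.

### 3.3 From Moments to Total Variation

Three issues separate (1) from a proof.

1. The covariance in step 5 is occasionally indefinite. We must discard this event without harming the cancellations.
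2. Matching low-order moments is not enough. We need a bound on the high-order Hermite coefficients that does not grow with $n$ or $d$.
3. That bound turns out to be exponential in the square of the number of products, which is too large when all $m$ are treated together.

One second-moment estimate handles the first two issues. Two independent copies of the sketch interact only through a small matrix, and all other coordinates integrate out exactly. For the third issue, we split the products into $\sqrt m$ blocks of size $\sqrt m$ and replace the blocks by their means one at a time. Every replacement uses the same reserve of Gaussian noise, so the noise is paid for only once.

**Proof Organization.** Appendix A analyzes one block. Appendix B combines the blocks and proves Theorems 1.1 and 1.2. Appendix C proves Theorem 1.3 and Corollary 1.4. Appendix D proves the lower bounds, and Appendix E treats uniform weights.

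## A Gaussianizing a Single Block

Fix $K\ge1$, and let $a$ be the matrix from step 2 of Algorithm 1. Let $S\in\mathbb R^{n\times d}$, let $G\in\mathbb R^{d\times K}$ be standard Gaussian, and define
$$V=SGa,\qquad E_0=\{\|SG\|\le K/32\},\qquad \bar V=V\mathbf 1_{E_0}.$$
This section proves the lemma below.

**Lemma A.1.** *If $\|S\|_F\le K/512$ and $\|S\|\le1/512$, then $\|\bar V\|\le1/8$, $\ \Pr[E_0^c]\le e^{-32K^2}$, and*
$$\mathrm{TV}\big(\bar VG^\top+(I-\bar V\bar V^\top)^{1/2}W,\ \ S+W\big)\le3\cdot2^{-K}.$$

### A.1 The Weights

**Lemma A.2.** *We have $\|a\|\le4/K$, $\ \operatorname{tr}a=1$, and $\operatorname{tr}a^\ell=0$ for $2\le\ell\le K$. For $\ell>K$, we have $|\operatorname{tr}a^\ell|\le(6/K)^\ell$.*

*Proof.* The matrix $a$ is normal with eigenvalues $\theta_1,\dots,\theta_K$. Let $q(z)=\sum_{j\le K}(-z)^j/j!$. For complex $z$ with $|z|\le K/4$,
$$|e^{-z}-q(z)|\le\frac{|z|^K}{K!}\sum_{i\ge1}4^{-i}\le\frac13\Big(\frac e4\Big)^K<e^{-K/4}\le|e^{-z}|.$$
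So $q$ has no zero in this disc, and $|\theta_i|\le4/K$ for all $i$. Near the origin,
$$\sum_{\ell\ge1}\frac{\operatorname{tr}(a^\ell)}{\ell}z^\ell=-\log q(z)=z+O(z^{K+1}),$$
which gives the traces for $\ell\le K$. For $\ell>K$, use $|\operatorname{tr}a^\ell|\le K(4/K)^\ell$ and $K^{1/K}\le3/2$. ∎

### A.2 Hermite Coefficients

Let $\gamma$ be the law of $W$. For a power series in the entries of $T\in\mathbb R^{n\times d}$, let $[\,\cdot\,]_j$ denote its homogeneous part of degree $j$. To a signed measure $\mu$ with finite moments, associate the polynomials
$$\mu_j(T)=\int\big[e^{\langle T,z\rangle-\|T\|_F^2/2}\big]_j\,d\mu(z).$$
For $P=\sum_\alpha c_\alpha T^\alpha$, set $\|P\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2$. We use three standard facts.

- **(H1)** If $\mu$ has density $f\in L^2(\gamma)$, then $\|f\|_{L^2(\gamma)}^2=\sum_j\|\mu_j\|_{\mathcal H}^2$. Every polynomial in $T$ equals $\sum_j\mu_j$ for some polynomial density. Both statements follow from the generating function and orthogonality of the Hermite polynomials.
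- **(H2)** Translating $\mu$ by $S$ multiplies the formal series $\sum_j\mu_j$ by $e^{\langle T,S\rangle}$.
- **(H3)** If $P=\langle T^{\otimes j},X\rangle$, then $\|P\|_{\mathcal H}^2\le j!\,\|X\|_F^2$, with equality for symmetric tensors $X$. Hence $\|PQ\|_{\mathcal H}\le2^{(i+j)/2}\|P\|_{\mathcal H}\|Q\|_{\mathcal H}$ for homogeneous $P,Q$ of degrees $i,j$.

When $\|V\|\le1$, the matrix $Z=VG^\top+(I-VV^\top)^{1/2}W$ satisfies
$$\mathbb E\big[e^{\langle T,Z\rangle-\|T\|_F^2/2}\,\big|\,G\big]=\exp\Big(\langle T^\top V,G\rangle-\tfrac12\|T^\top V\|_F^2\Big).\tag{2}$$
The right side makes sense for every $G$. For any event $E$ determined by $G$, we may therefore define
$$\psi_j^E(T)=\mathbb E\Big[\mathbf 1_E\,\Big[\exp\Big(\langle T^\top V,G\rangle-\tfrac12\|T^\top V\|_F^2\Big)\Big]_j\Big].$$
For fixed $E$, this is homogeneous of degree $j$ in $S$. We write $\psi_j$ when $E$ is the whole space.

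**Lemma A.3.** *As formal series, $\sum_j\psi_j=e^{\langle T,S\rangle}\big(1+\sum_{j>K}v_j\big)$, where $v_j$ is homogeneous of degree $j$ and*
$$\|v_j\|_{\mathcal H}\le(6/K)^j\big(\|S\|_F^2+j\|S\|^2\big)^{j/2}.$$

*Proof.* Let $\mathcal T$ be the linear map $G\mapsto T^\top SGa$ on $\mathbb R^{d\times K}$, and let $\varphi$ be the standard Gaussian density. For $T$ small enough that $\|\mathcal T\|\le1/4$,
$$\mathbb E\exp\big(\langle\mathcal TG,G\rangle-\tfrac12\|\mathcal TG\|_F^2\big)=\int\varphi(G-\mathcal TG)\,dG=\frac1{\det(I-\mathcal T)}=\exp\Big(\sum_{\ell\ge1}\frac{\operatorname{tr}\mathcal T^\ell}{\ell}\Big).$$
The expansion of the integrand by degree is dominated by the integrable function $\exp(\frac9{32}\|G\|_F^2)$, so the left side equals $\sum_j\psi_j(T)$.

Now $\operatorname{tr}\mathcal T^\ell=\operatorname{tr}(a^\ell)\operatorname{tr}((T^\top S)^\ell)$. By Lemma A.2, the term $\ell=1$ is $\langle T,S\rangle$ and the terms $2\le\ell\le K$ vanish. This gives the factorization, with
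$$1+\sum_{j>K}v_j=\exp\Big(\sum_{\ell>K}\frac{\operatorname{tr}(a^\ell)\operatorname{tr}((T^\top S)^\ell)}{\ell}\Big).$$

For a permutation $\pi$ of $\{1,\dots,j\}$, let $\Pi_\pi$ permute the factors of $(\mathbb R^d)^{\otimes j}$. For any $d\times d$ matrix $M$, the trace $\operatorname{tr}(M^{\otimes j}\Pi_\pi)$ is the product of $\operatorname{tr}(M^\ell)$ over the cycle lengths $\ell$ of $\pi$. The exponential formula for permutations therefore gives
$$v_j=\Big\langle T^{\otimes j},\ \frac1{j!}\sum_\pi w(\pi)\,S^{\otimes j}\Pi_\pi\Big\rangle.$$
Here $w(\pi)=0$ if $\pi$ has a cycle of length at most $K$. Otherwise $w(\pi)$ is the product of $\operatorname{tr}(a^\ell)$ over its cycle lengths. In both cases $|w(\pi)|\le(6/K)^j$.

Take $M=S^\top S$, so that $0\le\operatorname{tr}M^\ell\le\|S\|_F^2\|S\|^{2\ell-2}$. Let $c(\tau)$ be the number of cycles of $\tau$. By (H3),
$$\|v_j\|_{\mathcal H}^2\le\frac1{j!}\sum_{\pi,\pi'}w(\pi)w(\pi')\operatorname{tr}\big(M^{\otimes j}\Pi_{\pi'}\Pi_\pi^\top\big)\le(6/K)^{2j}\sum_\tau\|S\|_F^{2c(\tau)}\|S\|^{2j-2c(\tau)}.$$
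Since $\sum_\tau x^{c(\tau)}=x(x+1)\cdots(x+j-1)$, the last sum equals $\prod_{i=0}^{j-1}(\|S\|_F^2+i\|S\|^2)$. ∎

### A.3 A Dimension-Free Second Moment Bound

The next lemma controls both the high degrees and the effect of discarding $E_0^c$.

**Lemma A.4.** *Let $\lambda>0$ and $E\subseteq\{\|SG\|\,\|a\|\le\lambda/2\}$. Then for every $j$,*
$$\|\psi_j^E\|_{\mathcal H}\le\lambda^j\,e^{K^2/2}\Pr[E]^{1/2}.$$
*If $\lambda\le1$, the measure $\mu^E=\Pr[E\cap\{Z\in\cdot\,\}]$ has a density in $L^2(\gamma)$, and $\mu^E_j=\psi_j^E$.*

*Proof.* By homogeneity in $S$, it suffices to treat $\lambda=1$. Then $\|V\|\le1/2$ on $E$, and (2) gives $\mu^E_j=\psi_j^E$. Let $f$ be the density of $\mu^E$ with respect to $\gamma$. By (H1), it is enough to show $\|f\|_{L^2(\gamma)}^2\le e^{K^2}\Pr[E]$.

**Integrating over $Z$.** Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, and let $g_1,\dots,g_d\in\mathbb R^K$ be the rows of $G$. Given $G$, the columns of $Z$ are independent with laws $\mathcal N(Vg_i,I-VV^\top)$. Gaussian Bayes' rule gives the pointwise identity
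$$\varphi(g)\,\varphi_{I-VV^\top}(z-Vg)=\varphi(z)\,\varphi_{I-V^\top V}(g-V^\top z).$$
Apply it to a second pair $(V',g')$ and convolve. With $C=V'^\top V$, we get
$$\varphi(g')\int\frac{\varphi_{I-VV^\top}(z-Vg)\,\varphi_{I-V'V'^\top}(z-V'g')}{\varphi(z)}\,dz=\varphi_{I-CC^\top}(g'-Cg).$$
This holds for all $g,g'$ and all $V,V'$ of norm less than one. We may therefore substitute $V=SGa$ and $V'=SG'a$. By Tonelli's theorem,
$$\|f\|_{L^2(\gamma)}^2=\mathbb E_G\Big[\mathbf 1_E(G)\int\mathbf 1_E(G')\prod_{i=1}^d\varphi_{I-CC^\top}(g_i'-Cg_i)\,dG'\Big].\tag{3}$$

**Integrating over $G'$.** Fix $G\in E$. For $G'\in E$ we have $\|C\|\le1/4$, so we can bound $\mathbf 1_E(G')$ by $\mathbf 1\{\|C\|\le1/4\}$.

Put $U=S^\top V\in\mathbb R^{d\times K}$, so that $C^\top=U^\top G'a$. Let $P\in\mathbb R^{d\times u}$ be an orthonormal basis for the columns of $U$, where $u\le K$, and let $P_\perp$ complete it. Change variables to $X=P^\top G'$ and $X_\perp=P_\perp^\top G'$. Then $C^\top=U^\top PXa$ depends only on $X$.

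The product in (3) is evaluated on the rows of $G'-GC^\top$. It is unchanged when this matrix is multiplied on the left by an orthogonal matrix. It therefore splits into a factor for $X-P^\top GC^\top$ and a factor for $X_\perp-P_\perp^\top GC^\top$. For fixed $X$, the second factor integrates to one over $X_\perp$.

When $\|C\|\le1/4$, we have $\frac{15}{16}I\preceq I-CC^\top\preceq I$, so $\varphi_{I-CC^\top}\le(16/15)^{K/2}\varphi$. The inner integral in (3) is thus at most
$$(16/15)^{K^2/2}\int\varphi(X-\mathcal JX)\,dX,\qquad\text{where }\ \mathcal JX=(P^\top GU^\top P)\,X\,a.$$

**Bounding the determinant.** The nonzero eigenvalues of $P^\top GU^\top P$ are those of $U^\top PP^\top G=U^\top G=a^\top(SG)^\top SG$. The eigenvalues of $\mathcal J$ are products of an eigenvalue of $P^\top GU^\top P$ and an eigenvalue of $a$. Each has modulus at most $\|a\|^2\|SG\|^2\le1/4$, and there are at most $K^2$ of them. So the last integral equals $|\det(I-\mathcal J)|^{-1}\le(4/3)^{K^2}$. Since $\frac43\sqrt{16/15}<e$, the claim follows. ∎

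We now combine the two estimates.

*Proof of Lemma A.1.* On $E_0$, Lemma A.2 gives $\|V\|\le\|SG\|\|a\|\le1/8$. Set $N=K^2$.

**Truncation.** For $i\ge1$, Lemma A.5(a) with $t=4\cdot2^iK$ gives
$$\Pr\big[\|SG\|>2^iK/64\big]\le e^{-8\cdot4^iN}.$$
The case $i=1$ is the claimed bound on $\Pr[E_0^c]$. Partition $E_0^c$ into the events $E_i=\{2^iK/64<\|SG\|\le2^iK/32\}$, and apply Lemma A.4 to $E_i$ with $\lambda=2^i$. For $j\le N$,
$$\|\psi_j-\psi_j^{E_0}\|_{\mathcal H}\le\sum_{i\ge1}2^{iN}e^{N/2}e^{-4^{i+1}N}\le e^{-10N}.\tag{4}$$

**High degrees.** Apply Lemma A.4 to $E_0$ with $\lambda=1/4$. For $j>N$,
$$\|\psi_j^{E_0}\|_{\mathcal H}\le4^{-j}e^{N/2}\le2^{-j}.\tag{5}$$

**A comparison measure.** Set $v_0=1$ and $v_1=\dots=v_K=0$. For $j\le N$, Lemma A.3 gives $\|v_j\|_{\mathcal H}\le(6\sqrt2/512)^j\le16^{-j}$. By (H1), there is a polynomial $h$ such that the measure $(1+h)\gamma$ has series $\sum_{j\le N}v_j$, and $\|h\|_{L^2(\gamma)}\le16^{-K}$.

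Let $\nu$ be the translate of $(1+h)\gamma$ by $S$, and let $\gamma_S$ be the law of $S+W$. Writing $\|\cdot\|_1$ for the total mass norm of a signed measure,
$$\|\nu-\gamma_S\|_1=\|h\|_{L^1(\gamma)}\le16^{-K}.\tag{6}$$
The density of $\nu$ is a polynomial times the exponential of a linear function, so it lies in $L^2(\gamma)$. By (H2) and Lemma A.3, $\nu_j=\psi_j$ for $j\le N$.

To bound the remaining degrees, note that
$$\Big\|\frac{\langle T,S\rangle^r}{r!}\Big\|_{\mathcal H}=\frac{\|S\|_F^r}{\sqrt{r!}}\le8^{-r}e^{32\|S\|_F^2}\le8^{-r}e^{N/8192}.$$
So for $j>N$, (H3) gives
$$\|\nu_j\|_{\mathcal H}\le2^{j/2}e^{N/8192}\sum_{i\le N}8^{-(j-i)}16^{-i}\le2\Big(\frac{\sqrt2\,e^{1/8192}}8\Big)^j\le2^{-j}.\tag{7}$$

**Conclusion.** By (H1), (4), (5) and (7),
$$\|\mu^{E_0}-\nu\|_1\le\sum_j\|\psi_j^{E_0}-\nu_j\|_{\mathcal H}\le(N+1)e^{-10N}+2\cdot2^{-N}.$$
Adding (6) gives $\|\mu^{E_0}-\gamma_S\|_1\le3\cdot2^{-K}$. The law in the lemma is a probability measure that dominates $\mu^{E_0}$. Its total variation distance from $\gamma_S$ is therefore at most the mass of $(\gamma_S-\mu^{E_0})_+$, which is at most $3\cdot2^{-K}$. ∎

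### A.4 Utility Lemma

**Lemma A.5 ([HMT11, DS01, LM00]).** *Let $G$ be a standard Gaussian $r\times m$ matrix, and let $t\ge0$.*

*(a) For any fixed $S$ with $r$ columns, $\Pr[\|SG\|>\|S\|_F+\|S\|(\sqrt m+t)]\le e^{-t^2/2}$.*

*(b) If $r\le m$, the smallest singular value of $G$ is at least $\sqrt m-\sqrt r-t$, except with probability $e^{-t^2/2}$.*

*(c) $\Pr[\chi^2_r\le r-2\sqrt{rt}]\le e^{-t}$.*

## B From One Block to a Gaussian Observation

### B.1 Combining the Blocks

*Proof of Theorem 1.1.* By scaling, assume $\sigma^2=2$. Put $S=A/K$. The hypothesis gives $\|S\|_F\le K/512$ and $\|S\|\le1/512$.

Split $G$ into blocks $G_1,\dots,G_K$ of $K$ columns each. Let $V_b=SG_ba$, and let $\bar V_b$ be its truncation from Appendix A. Then $Y\Theta=[V_1,\dots,V_K]$. For $0\le b\le K$, define
$$Z^{(b)}=bS+\sum_{i>b}\bar V_iG_i^\top+\Big(2I-\sum_{i>b}\bar V_i\bar V_i^\top\Big)_+^{1/2}W.$$
We have $Z^{(K)}=A+\sigma W$. Also, $Z^{(0)}$ equals the algorithm's output except with probability $Ke^{-32K^2}$.

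To compare $Z^{(b-1)}$ with $Z^{(b)}$, condition on $G_{b+1},\dots,G_K$, and let $\Sigma=\sum_{i>b}\bar V_i\bar V_i^\top$. If $\|SG\|\le K/4$ for the full matrix $G$, then $\Sigma\preceq I$. By Lemma A.5(a) with $t=2K$, it follows that $\Sigma\preceq I$ except with probability $e^{-2K^2}$. In that case, $Z^{(b-1)}$ has the same conditional law as
$$(b-1)S+\sum_{i>b}\bar V_iG_i^\top+(I-\Sigma)^{1/2}W'+\Big[\bar V_bG_b^\top+(I-\bar V_b\bar V_b^\top)^{1/2}W''\Big],$$
where $W'$ and $W''$ are independent standard Gaussian matrices. Replacing the bracket by $S+W''$ gives the conditional law of $Z^{(b)}$. The bracket is independent of the other terms, so Lemma A.1 yields
$$\mathrm{TV}(Z^{(b-1)},Z^{(b)})\le3\cdot2^{-K}+e^{-2K^2}.$$
The total error is at most $K(3\cdot2^{-K}+e^{-2K^2}+e^{-32K^2})\le4K\,2^{-K}$. ∎

**Remark B.1 (Noisy products).** Suppose we observe $Y=AG+\eta\Xi$, with $\Xi$ an independent standard Gaussian matrix. This is an exact sketch of $[A,\ \eta I_n]$, and the first $d$ columns of the corresponding output depend only on $Y$, $G$ and $W$. So Algorithm 1 works unchanged, with $\|A\|_F+\eta\sqrt n$ and $\|A\|+\eta$ in place of the two norms.

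### B.2 Removing the Large Singular Values

We use the standard two-sided low-rank sketch [CW09, TYUC17]. We include its analysis, which follows [HMT11], in the form that we need.

> **Algorithm 2.** $\mathrm{TwoSided}(A,\sigma,m)$
>
> 1. Draw standard Gaussian $\Omega\in\mathbb R^{d\times4m}$ and $\Psi\in\mathbb R^{n\times16m}$. Query $A\Omega$ and $A^\top\Psi$.
> 2. Let $Q$ be an orthonormal basis for the range of $A\Omega$. Set $\widetilde A=Q(\Psi^\top Q)^\dagger\Psi^\top A$.
> 3. Return $\widetilde A+\mathrm{Gaussianize}(A-\widetilde A,\sigma,m)$.

**Lemma B.2.** *Let $\|A\|_F\le F$. With probability at least $1-4e^{-m/8}$, we have $\|A-\widetilde A\|\le55F/\sqrt m$ and $\|A-\widetilde A\|_F\le93F$.*

*Proof.* Write $A=A_1+A_2$, where $A_1$ is a best rank-$m$ approximation, so that $\|A_2\|\le F/\sqrt m$. Let the columns of $P$ be the right singular vectors of $A_1$. By Lemma A.5, except with probability $e^{-m/8}+e^{-m/2}$, the matrix $P^\top\Omega$ has full row rank, $\|(P^\top\Omega)^\dagger\|\le2/\sqrt m$, and $\|A_2\Omega\|\le4F$. The matrix
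$$A\Omega(P^\top\Omega)^\dagger P^\top=A_1+A_2\Omega(P^\top\Omega)^\dagger P^\top$$
has its columns in the range of $Q$. Hence $A_\perp=(I-QQ^\top)A$ satisfies $\|A_\perp\|\le9F/\sqrt m$. Also $\|A_\perp\|_F\le F$.

Condition on $\Omega$. By Lemma A.5, except with probability $2e^{-m/2}$, the matrix $\Psi^\top Q$ has full column rank, $\|(\Psi^\top Q)^\dagger\|\le1/\sqrt m$, and $\|\Psi^\top A_\perp\|\le46F$. Then
$$A-\widetilde A=A_\perp-Q(\Psi^\top Q)^\dagger\Psi^\top A_\perp.$$
The second term has rank at most $4m$ and operator norm at most $46F/\sqrt m$. Both bounds follow. ∎

*Proof of Theorem 1.2.* If $m\ge10^5F/\sigma$, then on the event of Lemma B.2 the matrix $A-\widetilde A$ satisfies the hypothesis of Theorem 1.1. The total variation error is at most $4e^{-m/8}+4\sqrt m\,2^{-\sqrt m}$. This is at most $\delta$ for a perfect square $m=O(F/\sigma+\log^2(1/\delta))$. The algorithm makes $21m$ products. They are non-adaptive because $(A-\widetilde A)G$ can be computed from $AG$. ∎

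## C Learning with a Denoiser

> **Algorithm 3.** $\mathrm{Learn}(A,D,\sigma,L,m)$
>
> 1. Set $B_0=0$.
> 2. For $j=1,\dots,L$, set $\sigma_j=2^{L-j}\sigma$, $\ Z_j=B_{j-1}+\mathrm{TwoSided}(A-B_{j-1},\sigma_j,m)$, and $B_j=D_{\sigma_j}(Z_j)$.
> 3. Return $\widehat A=B_L$.

Each round uses fresh Gaussian vectors, and products with $B_{j-1}$ need no access to $A$. So all $21mL$ products can be made in advance. Both learning results follow from one lemma.

**Lemma C.1.** *Fix $k\ge1$, $0<\delta'\le1/2$, and $A$ with $\|A\|_F\le2^L\sqrt k\,\sigma$. Define*
$$\beta_j(A)=\Pr\big[\|D_{\sigma_j}(A+\sigma_jW)-A\|_F>\sqrt k\,\sigma_j\big].$$
*For a suitable $m=O(\sqrt k+\log^2(1/\delta'))$,*
$$\mathrm{TV}(Z_L,\ A+\sigma W)\le L\delta'+\sum_{j<L}\beta_j(A).$$

*Proof.* Call round $j$ *valid* if $\|A-B_{j-1}\|_F\le2\sqrt k\,\sigma_j$. Choose $m$ as in Theorem 1.2 for the ratio $F/\sigma=2\sqrt k$ and accuracy $\delta'$.

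Let $Z_j^*=A+\sigma_jW_j$ with independent $W_j$. We couple the two sequences round by round, so that in each valid round $Z_j=Z_j^*$ with conditional probability at least $1-\delta'$. Round 1 is valid by hypothesis. Since $\sigma_j=2\sigma_{j+1}$, round $j+1$ is valid whenever $Z_j=Z_j^*$ and $\|D_{\sigma_j}(Z_j^*)-A\|_F\le\sqrt k\,\sigma_j$. The last inequality fails with probability $\beta_j(A)$. A union bound over the first failure finishes the proof. ∎

*Proof of Theorem 1.3.* Apply Lemma C.1 with $\sigma=\Delta/\sqrt k$ and $\delta'=\beta$. Then $Z_L$ is within $(2L-1)\beta$ of $A+\sigma W$. On the latter input, $D_\sigma$ has error at most $\Delta$ except with probability $\beta$. ∎

*Proof of Corollary 1.4.* Set $\sigma=\Delta/\sqrt H$ and $D_\tau(z)=z+\tau^2\widehat s_\tau(z)$. Let $\mathrm{mmse}(\tau)$ be the minimum mean squared error for estimating $A$ from $A+\tau W$. By Tweedie's formula and the orthogonality of conditional expectation,
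$$\mathbb E\|D_\tau(A+\tau W)-A\|_F^2\le\mathrm{mmse}(\tau)+\tau^2\varepsilon_{\rm score}^2.\tag{8}$$

Choose $B$ with $I(A;B)\le H$ and $\mathbb E\|A-B\|_F^2\le\Delta^2$. Then
$$I(A;A+\sigma W)\le I(A;B)+I(A;A+\sigma W\mid B)\le H+\frac{\Delta^2}{2\sigma^2}=\frac{3H}2.$$
The I-MMSE identity [GSV05] states that
$$I(A;A+\sigma W)=\frac12\int_0^{1/\sigma^2}\mathrm{mmse}(u^{-1/2})\,du,$$
and the integrand is non-increasing in $u$. We bound it from below, first on the whole range and then on the intervals $[\sigma_j^{-2}/4,\ \sigma_j^{-2}]$, which do not overlap. This gives
$$\mathrm{mmse}(\sigma)\le3H\sigma^2=3\Delta^2,\qquad\sum_{j=1}^L\frac{\mathrm{mmse}(\sigma_j)}{\sigma_j^2}\le4H.$$

Take $k=10H/\delta$ and $\delta'=\delta/(2L)$. Then $2^L\sqrt k\,\sigma\ge F$. By (8) and Markov's inequality,
$$\sum_j\mathbb E\,\beta_j(A)\le\frac{4H+L\varepsilon_{\rm score}^2}{k}\le\frac\delta2.$$
Averaging Lemma C.1 over $A$ shows that $(A,Z_L)$ is within total variation $\delta$ of $(A,A+\sigma W)$. For the latter pair, (8) bounds the mean squared error of $D_\sigma$ by $4\Delta^2$. Markov's inequality completes the proof. ∎

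## D Lower Bounds

Both lower bounds rest on the fact that a matrix of small operator norm cannot correlate strongly with a Gaussian matrix that has been probed in few directions.

**Lemma D.1.** *Let $X$ be a standard Gaussian $n\times n$ matrix. Let $Z$ be computed from at most $m<n$ adaptive products with $X$ and $X^\top$, together with randomness independent of $X$. Then for $t\ge0$,*
$$\Pr\big[\langle X,Z\rangle>(m\|X\|+t\sqrt n)\|Z\|\big]\le e^{-t^2/2},\qquad\Pr\big[\|X-Z\|_F^2\le t\big]\le\Pr\big[\chi^2_{(n-m)^2}\le t\big].$$

*Proof.* Let $P$ and $P'$ project onto the orthogonal complements of the left and right query vectors. We use the usual Gaussian conditioning argument, as in [Bol14]. Each new product reveals at most one row or column of the unexplored block, in a basis determined by the past. By induction and rotation invariance, given the transcript and the algorithm's randomness, $PXP'$ is distributed as $PWP'$.

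The matrix $X-PXP'=(I-P)X+PX(I-P')$ has nuclear norm at most $m\|X\|$. Its inner product with $Z$ is therefore at most $m\|X\|\|Z\|$. The remaining term $\langle PXP',Z\rangle$ is conditionally a centered Gaussian with variance at most $\|Z\|_F^2\le n\|Z\|^2$. This proves the first bound.

For the second bound, use $\|X-Z\|_F\ge\|PXP'-PZP'\|_F$. The unexplored block has dimension at least $(n-m)^2$, and among balls of a given radius the centered one has the largest Gaussian measure. ∎

### D.1 Simulating a Gaussian Observation

*Proof of Theorem 1.5.* Scale so that $\sigma=1$. We may assume $m<n$.

**Two-sided products.** Let $\rho=\min\{n,F\}$. The claim is trivial unless $n>144$. Take $A=\frac{\rho}{3n}X$ with $X$ standard Gaussian, and consider the event
$$\mathcal G=\big\{\|X\|\le3\sqrt n,\ \ \|Z\|\le4\sqrt n,\ \ \langle X,Z\rangle\ge n(\rho/6-10)\big\}.$$
Its first condition implies $\|A\|\le\Lambda$ and $\|A\|_F\le F$.

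For $Z=A+W$, the event $\mathcal G$ holds whenever $\|X\|,\|W\|\le3\sqrt n$, $\ \|X\|_F^2\ge n^2/2$, and $\langle X,W\rangle\ge-10n$. By Lemma A.5 and Chebyshev's inequality, this has probability at least $0.98$. For the algorithm's output, $\mathcal G$ therefore has probability at least $0.73$.

Lemma D.1 with $t=3$ shows that, with positive probability, $\mathcal G$ holds together with $\langle X,Z\rangle\le12n(m+1)$. Hence $12(m+1)\ge\rho/6-10$, which gives the claim.

**Forward products.** Let $q=\lfloor\min\{n,\Lambda^2/200\}\rfloor$, and suppose that $q\ge400$ and $m\le q/2$. Take $A=e_1v^\top$, where $v$ has $q$ independent $\mathcal N(0,100)$ entries followed by zeros. Let $\widehat v$ consist of the first $q$ entries of the first row of $Z$, followed by zeros.

For $Z=A+W$, Chebyshev's inequality gives $\|v\|^2\le200q$ and $\|\widehat v-v\|^2\le2q$ with probability at least $0.99$. The first inequality puts $A$ in the allowed class. So the algorithm achieves $\|\widehat v-v\|^2\le2q$ with probability at least $0.74$.

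However, each forward product reveals only one linear functional of $v$. At least $q/2$ directions of $v$ remain conditionally $\mathcal N(0,100)$. As in Lemma D.1, this forces $\|\widehat v-v\|^2\ge25q$ with probability at least $0.96$, a contradiction. ∎

### D.2 Black-Box Denoisers

*Proof of Theorem 1.6.* Say that a matrix $X$ *matches* $Z$ if $\langle X,Z\rangle>2\sqrt{kn}\,\|Z\|$. Let $D(Z)$ be the first member of $\mathcal F$ that matches $Z$, or $0$ if there is none. Part 1 holds because the first columns of the members are almost surely distinct.

**Part 2.** Let $Z=A+\sigma W$. Every other member of $\mathcal F$ is independent of $Z$, and $\|Z\|_F\le\sqrt n\|Z\|$, so it matches with probability at most $e^{-2k}$. By a union bound and Lemma A.5, except with probability
$$e^{-k}+2e^{-n/2}+e^{-n^2/8}+e^{-50k}\le5e^{-\sqrt k},$$
no other member matches and
$$\|A\|,\|W\|\le3\sqrt n,\qquad\|A\|_F\ge n/2,\qquad\langle A,W\rangle\ge-10\sqrt k\,\|A\|_F.$$
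On this event $D(Z)\in\{A,0\}$. Let $\sigma_*=n/(100\sqrt k)\ge1$. If $\sigma\ge\sigma_*$, the error is at most $\|A\|_F\le3n\le300\sqrt k\,\sigma$. If $\sigma<\sigma_*$, then $\|Z\|\le6\sqrt n\,\sigma_*$, and
$$\langle A,Z\rangle\ge\|A\|_F\big(\|A\|_F-n/10\big)\ge0.2n^2>0.12n^2\ge2\sqrt{kn}\,\|Z\|.$$
So $A$ matches and the error is zero.

**Part 3.** Let $D'$ be defined like $D$, but with $A$ removed from $\mathcal F$. Then $D'$ is independent of $A$. Run the algorithm with $D'$ in place of $D$. The two runs agree unless $A$ matches one of the inputs to $D'$.

Apply Lemma D.1 with $t=\sqrt k$ to each such input. Since $m\le\sqrt k/3$, and $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}$, the runs differ with probability at most $e^{k/4}e^{-k/2}+e^{-n/2}$. In the run with $D'$, the second bound of Lemma D.1 and Chebyshev's inequality give
$$\|\widehat A-A\|_F^2\ge(n-m)^2/2\ge n^2/4$$
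except with probability $8/(n-m)^2$. As $k\ge100$ and $n\ge1000$, these probabilities sum to less than $0.01$. ∎

On the same instance, averaging Lemma C.1 over $(\mathcal F,A)$ shows that $O(\sqrt k)$ products and $O(1)$ calls to $D$ achieve error $n/100$ with probability at least $0.9$. So Theorem 1.6 is tight up to constants.

## E Why Uniform Weights Fail

We close by showing that the choice of $\Theta$ is essential. With the usual weights, Algorithm 1 needs quadratically more products, even when the operator norm is negligible.

**Lemma E.1.** *Fix $F>0$ and $m\ge1$. Let $A=(F/\sqrt n)I_n$, and let $Z$ be the output of Algorithm 1 with $\sigma=1$ and $\Theta$ replaced by $I/m$. Then*
$$\liminf_{n\to\infty}\mathrm{TV}(Z,\ A+W)\ \ge\ \mathrm{TV}\big(\mathcal N(0,2),\ \mathcal N(F^2/m,2)\big).$$

*Proof.* Write $Z=W+J+MW$, where
$$J=\frac{F}{m\sqrt n}GG^\top,\qquad M=(I-YY^\top/m^2)_+^{1/2}-I.$$
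Both matrices are independent of $W$. The matrix $M$ is symmetric, with rank at most $m$ and norm at most $1$. Since $G^\top G/n\to I_m$ in probability, $\operatorname{tr}(J^2)/n\to F^2/m$.

Condition on $G$. The terms $\operatorname{tr}(JW)$ and $\operatorname{tr}(JMW)$ are centered Gaussians with variance at most $\|J\|_F^2=O_P(n)$. In an eigenbasis of $M$, the term $\operatorname{tr}(MW^2)$ is a combination of at most $m$ diagonal entries of $W^2$, so it is $O_P(\sqrt n)$. In the same basis, $\operatorname{tr}(MWMW)=O_P(1)$. Therefore
$$\frac{\operatorname{tr}(Z^2)}n=\frac{\operatorname{tr}(W^2)}n+\frac{F^2}m+o_P(1),\qquad\frac{\operatorname{tr}((A+W)^2)}n=\frac{\operatorname{tr}(W^2)}n+o_P(1).$$
Finally, $\operatorname{tr}(W^2)=\sum_iW_{ii}^2+2\sum_{i<j}W_{ij}W_{ji}$, so $\operatorname{tr}(W^2)/n$ converges in law to $\mathcal N(1,2)$. Thresholding this statistic at $1+F^2/(2m)$ proves the lemma. ∎
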